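\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\begin{proof}[Proof Sketch]}{\end{proof}}
\newcommand{\rt}{\textsf{R-TFRM}}
\newcommand{\rrt}{\textsf{R}$^2$\textsf{-TFRM}}
\newcommand{\gt}{\textsf{G-TFRM}}
\newcommand{\IRu}{IR$_u$}
\newcommand{\IRM}{IR$_{\mathbf M}$}
\newcommand{\bb}{\mathbf b}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Optimal Transaction Fee Redistribution:\\ The Exact Trade-off between Rebates, Efficiency\\ and Miner Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transaction Fee Redistribution Mechanism (TFRM) confirms $k$ of the $n\ge k+2$ equal-size transactions in a block, charges the VCG price, and returns part of it as rebates. Its Resilient Redistribution Index (RRI) is the fraction that real users get back however the miner manipulates the block. Damle, Padala and Gujar obtain RRI $k/n$, which is optimal for linear rebates, but their mechanisms can leave an honest miner with a loss. We determine the optimal RRI over all TFRMs that are individually rational and truthful in expectation for included users, allowing randomized, non-linear and non-anonymous rules. If a fraction $\eps$ of the welfare may be lost, and the miner may lose $\delta k$ times the gap between the $k$-th and $(k+1)$-th bids, the optimum is exactly
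\[
\min\Big\{1,\ \frac{k}{1-\eps}\min\Big\{\frac1n,\ \eps+\frac{\delta}{n-k}\Big\}\Big\}.
\]
We then propose \emph{Gap} TFRM (\gt), which uses trusted on-chain randomness. For any $\rho\le k/(n-1)$, it refunds at least a fraction $\rho$ of every fee and never leaves an honest miner with a loss. Its worst-case expected welfare loss is the least possible, and is at most a $1/n$ fraction. It is fully efficient whenever the two highest losing bids are within a certain factor, and that factor is also optimal. We give variants that are truthful for a whole mempool of known maximum size, and that handle transactions of different public sizes.
\end{abstract}

\section{Introduction}

Space in a blockchain is scarce, so \emph{users} bid for it. A \emph{miner} assembles a block from the pending transactions (the \emph{mempool}), and a transaction fee mechanism (TFM) decides which transactions are confirmed and what they pay~\cite{R21}. Prices are needed to identify the valuable transactions, but a public blockchain has no reason to keep more of the users' money than this task requires.

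\paragraph{Transaction Fee Redistribution Mechanism (TFRM).}
Damle, Padala and Gujar~\cite{DPG} therefore propose to charge VCG prices and hand them back as rebates. A block includes $n$ bids $b_{(1)}\ge\dots\ge b_{(n)}$, of which $k$ are confirmed. Because the miner can insert fake bids, they measure a mechanism by its \emph{Resilient Redistribution Index} (RRI), the worst-case fraction of the payments returned to real users.

Their main mechanism, \rt, is allocatively efficient (AE), truthful for included users (RUIC) and individually rational for users (\IRu). It has RRI $k/n$, and is the unique optimum among anonymous linear rebates under a relaxed budget constraint~\cite[Theorems 4 and 5]{DPG}. It is not individually rational for the miner (\IRM): an honest miner loses money whenever $b_{(k)}>b_{(k+1)}$. Their second mechanism, \rrt, pays each rebate with probability $\alpha$ and has expected RRI $\alpha k/n$. It is \IRM\ in expectation only when $b_{(k)}/b_{(k+1)}$ is small enough~\cite[Theorems 6 and 7]{DPG}.

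\paragraph{Our Goal.}
We want a TFRM that refunds as much as these mechanisms, or more, and is \IRM\ on every bid profile. We also want the best possible RRI without any restriction on the form of the rebates or of the confirmation rule.

\paragraph{Optimal TFRMs: Challenges.}
With AE and linear rebates, the design problem is a finite linear program. Once confirmation is randomized, the mechanism need not be a Groves mechanism, and a rebate may depend on the recipient's own bid. This generality cannot be avoided: we show that under exact AE and \IRM, no rebate function gives positive RRI. Some welfare must be given up, and the question is how much, and on which profiles.

\paragraph{Our Contributions.}
We assume risk-neutral users with one transaction each, and trusted on-chain randomness. Except in item 4, transactions have equal size and $n\ge k+2$. Table~\ref{tab} compares the mechanisms.

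\begin{enumerate}
\item \textbf{The Optimal RRI.} For every welfare loss $\eps$ and deficit allowance $\delta$, we find the exact optimal RRI among all RUIC and \IRu\ TFRMs (Theorem~\ref{thm:main}). At $\eps=0$, the impossibility, optimality and uniqueness results of~\cite{DPG} on RRI hold without linearity, anonymity or determinism (Theorem~\ref{thm:ae}). When $\eps+\delta/(n-k)=1/n$, the optimal mechanism is unique in expectation at almost every profile (Theorem~\ref{thm:unique}).

\item \textbf{Gap TFRM (\gt).} For every $\rho\in(0,k/(n-1)]$, we give an RUIC mechanism in which the refund fraction $\rho$, \IRu\ and \IRM\ hold for every profile and every outcome of the coins (Theorem~\ref{thm:gap}). It loses at most a fraction $\rho/(k+\rho)$ of the expected welfare, and loses nothing when $b_{(k+1)}<\Lambda b_{(k+2)}$, for an explicit $\Lambda$. Neither the loss nor $\Lambda$ can be improved (Theorem~\ref{thm:gapopt}).

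\item \textbf{Truthfulness for All Users.} In \rt, users outside the block gain by overbidding. If the mempool holds at most $m$ transactions, for a known $m$, a block of $k+3$ transactions makes truthful bidding optimal in expectation for \emph{every} user. The guarantees of \gt\ then hold with $m$ in place of $n$, and this dependence on $m$ is necessary (Theorem~\ref{thm:uic}).

\item \textbf{Varying Sizes.} Suppose transactions have public sizes at most $1$, and $n>k\ge2$ bound the included and confirmed sizes. We refund a fraction $(k-1)/(n-1)$ of the greedy clearing price while keeping RUIC, \IRu, \IRM\ and nearly optimal welfare (Theorem~\ref{thm:size}). This setting is left open in~\cite{DPG}.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Mechanism & RRI & \IRM & Fraction of optimal welfare\\
\midrule
\rt~\cite{DPG} & $k/n$ & only if $b_{(k)}=b_{(k+1)}$ & $1$\\
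\rrt~\cite{DPG} & $\alpha k/n$ (expected) & only if $b_{(k)}\le\Lambda b_{(k+1)}$ & $1$\\
\midrule
\gt & $\alpha k/n$ & always & $1$ if $b_{(k+1)}<\Lambda b_{(k+2)}$,\\
 & & & otherwise at least $n/(n+\alpha)$\\
\gt & $k/(n-1)$ & always & at least $1-1/n$\\
\bottomrule
\end{tabular}
\caption{Comparison for $\alpha\in(0,1]$ and $\Lambda=(n/\alpha-k)/(n-k)$.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Transaction Fee Mechanism (TFM).}
Roughgarden~\cite{R21} and Chung and Shi~\cite{CS23} develop the incentive theory of TFMs. The latter use unconfirmed price-setting bids and trusted randomness, as we do. The TFRM framework, RUIC and RRI are from~\cite{DPG}, which is the closest work to ours. Damle, Srivastava and Gujar~\cite{DSG} randomize to admit zero-fee transactions. Shi et al.~\cite{Otter} send the surplus of an automated market maker to the wider community, assuming censorship resilience.

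\paragraph{Redistribution Mechanism (RM).}
Classical RMs return as much of the total VCG revenue as possible~\cite{B97,C06,GC09,M09}. Giving up AE can leave more to the agents~\cite{GC08,dC14,LMS}. In particular, the mechanism of Green and Laffont~\cite{GL79} and Faltings~\cite{F05} excludes a random agent and pays it the VCG revenue of the others. We use this known mechanism to attain the bound of Theorem~\ref{thm:main}. What we add about it is its RRI, and its optimality and uniqueness for that objective. Hashimoto~\cite{H15} characterizes a single-object lottery rule by different axioms. The idea of departing from AE according to a ratio of consecutive bids appears in de Clippel et al.~\cite{dC14}, who use it to destroy an item. \gt\ uses such a test to trigger a Green--Laffont type lottery.

\paragraph{Individual Guarantees.}
RRI amounts to a guarantee for each user separately. Under AE it is close to the fairness notions of Porter, Shoham and Tennenholtz~\cite{PST}, who show for a single task that a guarantee based on the second-best bid conflicts with efficiency and no deficit. Atlamaz and Yengin~\cite{AY} find the fair Groves mechanisms of least deficit, and Theorem~\ref{thm:ae}(ii) is in the same spirit. Our proofs also use two standard devices: averaging the envelope formula over a prior~\cite{MS83}, and symmetrizing a mechanism~\cite{GMAC}.

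To our knowledge, the trade-off between such a guarantee, welfare and deficit has not been determined before.

\section{Preliminaries}

We now (i) define general TFRMs, (ii) list their desirable properties, and (iii) recall four known mechanisms.

\paragraph{TFRM Model.}
Fix $1\le k\le n-2$. A block is a profile $\bb\in\mathbb R_{\ge0}^n$. Empty places count as zero bids of the miner. Users are \emph{ranked} by decreasing bid, with ties broken in a fixed order, and $b_{(j)}$ is the bid of rank $j$. Let $\tau_i$ and $\sigma_i$ be the $k$-th and $(k+1)$-th highest bids in $\bb_{-i}$. Thus $\tau_i\ge b_{(k+1)}$, with equality if $b_i\ge\tau_i$.

\begin{definition}[TFRM]
Given a block $\bb$, a TFRM confirms at most $k$ transactions, charges each of them $b_{(k+1)}$, and pays every included user a non-negative rebate. It may use random coins, which are drawn on chain after the block is fixed.
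\end{definition}

Every mechanism that charges confirmed users at most the VCG price, and other users at most zero, has this form. Let $x_i(\bb)$ be the probability that $i$ is confirmed and $r_i(\bb)$ its expected rebate. We assume only that these functions are finite and Borel measurable. The expected net payment and the truthful utility are
\[
p_i=x_ib_{(k+1)}-r_i,\qquad u_i=x_ib_i-p_i .
\]
An honest miner receives $\sum_ip_i$ in expectation.

\subsection{TFRMs: Desirable Properties}

\begin{definition}[$(\eps,\delta)$-TFRM]
For $\eps\in[0,1)$ and $\delta\ge0$, an $(\eps,\delta)$-TFRM satisfies the following at every $\bb$.
\begin{itemize}
\item RUIC: $u_i(\bb)\ge b_i\,x_i(z,\bb_{-i})-p_i(z,\bb_{-i})$ for all $i$ and all $z\ge0$.
\item \IRu: $u_i(\bb)\ge0$ for all $i$.
\item $\eps$-AE: $\sum_ix_ib_i\ge(1-\eps)\sum_{j\le k}b_{(j)}$.
\item $\delta$-\IRM: $\sum_ip_i\ge-\delta k\,(b_{(k)}-b_{(k+1)})$.
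\end{itemize}
\end{definition}

The case $\eps=0$ is AE, and $\delta=0$ is \IRM. When $k$ transactions are confirmed, $\delta=1$ is the Approx-\IRM\ constraint $\sum_ir_i\le kb_{(k)}$ of~\cite{DPG}. A property holds \emph{ex post} if it holds for every outcome of the coins.

\begin{definition}[RRI~\cite{DPG}]
The RRI is the infimum of $\sum_{i\in S}r_i(\bb)\big/\sum_{i\in S}x_i(\bb)b_{(k+1)}$ over all blocks $\bb$ and all sets $S$ of real users for which the denominator is positive.
\end{definition}

The miner may fake any of the bids, so $S$ may be a single user. Since rebates are non-negative, the RRI is at least $\rho$ if and only if
\begin{equation}\label{eq:rri}
p_i(\bb)\le(1-\rho)\,x_i(\bb)\,b_{(k+1)}\qquad\text{for all $i$ and $\bb$.}
\end{equation}

We use two standard facts. By Myerson's lemma~\cite{M81}, RUIC implies that $x_i(\cdot,\bb_{-i})$ is non-decreasing and
\begin{equation}\label{eq:env}
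u_i(z,\bb_{-i})=u_i(0,\bb_{-i})+\int_0^zx_i(t,\bb_{-i})\,dt .
\end{equation}
Conversely, a mechanism is RUIC if each user faces a \emph{menu} of pairs (confirmation probability, expected payment) that depends only on $\bb_{-i}$, and is assigned a best pair for its bid.

\subsection{Four Known Mechanisms}\label{sec:four}

\begin{itemize}
\item \textsf{VCG} confirms the top $k$ users and pays no rebates.
\item \rt\ confirms the top $k$ users and pays $r_i=\frac kn\tau_i$. The miner's revenue is $-\frac{k(n-k)}n(b_{(k)}-b_{(k+1)})$.
\item \textsf{GL} selects the top $k$ users. With probability $k/n$, it replaces a uniformly random one of them by the user of rank $k+1$. Every included user gets the rebate $\frac knb_{(k+1)}$, so the revenue is zero. The expected outcomes are those of the Green--Laffont mechanism~\cite{GL79,F05}.
\item \textsf{Lottery} confirms $k$ uniformly random users and refunds them in full.
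\end{itemize}
All four are ex post \IRu\ and RUIC. For \textsf{GL}, the menu is $(0,-\frac kn\sigma_i)$, $(\frac kn,0)$, $(\frac{n-1}n,\frac{n-1-k}n\tau_i)$. These pairs are best on $[0,\sigma_i]$, $[\sigma_i,\tau_i]$ and $[\tau_i,\infty)$, respectively.

\section{TFRM: The Optimal Resilient Redistribution Index}\label{sec:opt}

We first bound the RRI of an arbitrary TFRM. Formal proofs for this section are in Appendix~\ref{app:opt}. In the two claims below, an $(\eps,\delta)$-TFRM has RRI at least $\rho\ge0$, and $w=1-\eps$.

\paragraph{User Constraints.}
A user who bids very high is confirmed with probability nearly $w$ or more, at a discounted price. By RUIC, bidding truthfully must be at least as good.

\begin{claim}\label{cl:floor}
We have $\rho\le1$, and $u_i(\bb)\ge w\,\big(b_i-(1-\rho)\tau_i\big)$ for all $i$ and $\bb$.
\end{claim}

\paragraph{Budget and Capacity Constraints.}
This utility has to be provided either in money or in confirmation probability. When all bids are equal, the budget limits it. When only $k$ bids are positive, no fees are collected. The discount of a $(k+1)$-th bidder must then come from the miner's deficit or from capacity withheld from the others.

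\begin{claim}\label{cl:two}
We have $w\rho\le k/n$ and $w\rho\le k\eps+\delta k/(n-k)$.
\end{claim}

\paragraph{Optimal RRI.} There are no further obstacles.

\begin{theorem}[Optimal RRI]\label{thm:main}
For $n\ge k+2$, $\eps\in[0,1)$ and $\delta\ge0$, the maximum RRI of an $(\eps,\delta)$-TFRM is
\[
\rho^*(\eps,\delta)=\min\Big\{1,\ \frac{k}{1-\eps}\min\Big\{\frac1n,\ \eps+\frac{\delta}{n-k}\Big\}\Big\}.
\]
It is attained by a mechanism for which \IRu\ and $\delta$-\IRM\ hold ex post.
\end{theorem}
\begin{proofsketch}
Claims~\ref{cl:floor} and~\ref{cl:two} give the upper bound. A mixture of the mechanisms of Section~\ref{sec:four}, with weights that do not depend on the bids, attains it.
\end{proofsketch}

Three values are worth noting. First, $\rho^*(0,0)=0$ extends the impossibility result~\cite[Theorem 3]{DPG} to all mechanisms. In particular, no choice of $\alpha$ in \rrt, even one that depends on the bids, gives RUIC, positive RRI and \IRM\ on all profiles. Second, $\rho^*(0,1)=k/n$, so non-linear or randomized rebates cannot beat \rt\ under exact AE. Third, $\rho^*(1/n,0)=k/(n-1)$. A welfare loss of $1/n$ thus buys a higher RRI than any deficit allowance $\delta$ does under AE.

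\subsection{TFRM: Uniqueness of the Optimum}

The linear program of~\cite{DPG} constrains only the \emph{total} rebate of the top $k$ users, which is weaker than~\eqref{eq:rri}. Under AE, our upper bound holds for that objective too.

\begin{theorem}[Efficient TFRMs]\label{thm:ae}
Consider any $(0,\delta)$-TFRM.
\begin{enumerate}
\item[(i)] If the expected rebates of the top $k$ users total at least $fkb_{(k+1)}$ whenever $b_{(k)}>b_{(k+1)}$, then $f\le\rho^*(0,\delta)$.
\item[(ii)] If its RRI is $k/n$, then its expected rebates are those of \rt\ at every profile.
\end{enumerate}
\end{theorem}

Uniqueness extends beyond AE, to the whole segment on which the two bounds of Claim~\ref{cl:two} coincide.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $\eps+\delta/(n-k)=1/n$. At Lebesgue-almost every profile, every $(\eps,\delta)$-TFRM with RRI $\rho^*(\eps,\delta)$ has the same $x_i$ and $p_i$ as the mechanism that runs \textsf{GL} with probability $n\eps$ and \rt\ otherwise.
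\end{theorem}
\begin{proofsketch}
We induct on the number of positive bids. The budget bounds the rebate of a zero bidder, and Claim~\ref{cl:floor} bounds the utility of a high bidder. Integrating~\eqref{eq:env} over cubes shows that the capacity is just enough to bridge the two. This fixes the allocation one rank at a time.
\end{proofsketch}

\section{\gt: A Robust TFRM that Is Always Rational}\label{sec:gap}

The mixtures behind Theorem~\ref{thm:main} have two drawbacks. In general they meet the refund guarantee only in expectation, and for $\eps>0$ they are inefficient at every profile of distinct bids. We now address both for $\delta=0$.

If the losing bids are close together, the fees suffice to pay the losers in money, and no lottery is needed. \gt\ therefore runs a lottery only when there is a gap below the price-setting bid. Fix $\rho\in(0,k/(n-1)]$ and put
\begin{equation}\label{eq:par}
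w=\frac k{k+\rho},\quad q=\rho w,\quad
\Lambda=\max\Big\{1,\frac{k(1-\rho)}{(n-k)\rho}\Big\},\quad
h(\tau,\sigma)=\begin{cases}\rho\tau&\text{if }\tau<\Lambda\sigma,\\ q\Lambda\sigma&\text{if }\tau\ge\Lambda\sigma.\end{cases}
\end{equation}
Note that $kw+q=k$. Figure~\ref{fig:gap} defines the mechanism.

\begin{figure}[t]
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{enumerate}
\item \textsl{Inclusion Rule.} Include the $n$ highest bids. The block has a \emph{gap} if $b_{(k+1)}\ge\Lambda b_{(k+2)}$.
\item \textsl{Confirmation Rule.} Select the top $k$ users. If there is a gap, then with probability $q$ replace a uniformly random one of them by the user of rank $k+1$. Confirm the selected users. Let $K\in\{k-1,k\}$ be the number of confirmed users of rank at most $k$.
\item \textsl{Payment Rule (net of rebates).} Each confirmed user of rank at most $k$ pays $(1-\rho)b_{(k+1)}$.
\begin{itemize}
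\item If there is no gap, each user $j$ of rank at least $k+1$ receives $h(\tau_j,\sigma_j)$.
\item If there is a gap, each user $j$ of rank at least $k+2$ receives $\frac K{kw}\,h(\tau_j,\sigma_j)$.
\end{itemize}
All other net payments are zero.
\item \textsl{Miner Revenue Rule.} The miner keeps the sum of the net payments.
\end{enumerate}}}
\caption{\gt: Gap Transaction Fee Redistribution Mechanism.}\label{fig:gap}
\end{figure}

\paragraph{\gt: Incentive and RRI Guarantees.}
Formal proofs for this section are in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
For $n\ge k+2$ and $\rho\in(0,k/(n-1)]$, \gt\ has the following properties.
\begin{enumerate}
\item[(i)] It is RUIC, ex post \IRu\ and ex post \IRM.
\item[(ii)] In every block and for every outcome of the coins, each confirmed user pays at most $(1-\rho)b_{(k+1)}$.
\item[(iii)] It is $\frac\rho{k+\rho}$-AE, and it confirms exactly the top $k$ users whenever $b_{(k+1)}<\Lambda b_{(k+2)}$.
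\end{enumerate}
\end{theorem}
\begin{proofsketch}
The gap test gives each user a menu of two or three pairs, and $h$ makes the user indifferent exactly at the bids where its pair changes. No loser receives more than $\rho\Lambda b_{(k+1)}$ in expectation, and $\Lambda$ is chosen so that the fees cover the losers. The factor $K/(kw)$ lowers their rebates when one fee is missing.
\end{proofsketch}

\begin{example}\upshape
Let $n=k+2$ and $\rho=k/(n-1)$. A confirmed user pays at most $b_{(k+1)}/(k+1)$, against $2b_{(k+1)}/(k+2)$ in \rt. For large $k$ the net fee is nearly halved, and the miner's deficit is gone.
\end{example}

\begin{example}\upshape
Let $\rho=\alpha k/n$ with $\alpha<1$. Then $\Lambda=(n/\alpha-k)/(n-k)\ge1/\alpha$. This is exactly the value of $b_{(k)}/b_{(k+1)}$ beyond which \rrt\ runs an expected deficit. Suppose the block holds the top $n$ of $m$ independent uniform bids on $[0,1]$. Given $b_{(k+1)}$, the $m-k-1$ lower bids are uniform below it. So a gap occurs with probability $\Lambda^{-(m-k-1)}\le\alpha^{m-k-1}$, and otherwise \gt\ is fully efficient.
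\end{example}

\subsection{\gt: Analyzing the Loss of Efficiency}

Both efficiency guarantees of \gt\ are the best possible. Moreover, the gap test cannot be moved up by one rank.

\begin{theorem}\label{thm:gapopt}
Consider a TFRM that is RUIC, \IRu\ and \IRM, with RRI at least $\rho\in(0,k/(n-1)]$. Let $\Lambda$ be as in~\eqref{eq:par}.
\begin{enumerate}
\item[(i)] If it is $\eps$-AE, then $\eps\ge\rho/(k+\rho)$.
\item[(ii)] If it is efficient whenever $b_{(k+1)}<\Lambda'b_{(k+2)}$, then $\Lambda'\le\Lambda$.
\item[(iii)] If it is efficient whenever $b_{(k)}<\Lambda'b_{(k+1)}$, then $\Lambda'\le1$.
\end{enumerate}
\end{theorem}

\section{\gt: Beyond Restricted UIC and Equal Sizes}\label{sec:ext}

Formal proofs for this section are in Appendix~\ref{app:ext}.

\paragraph{Truthfulness for All Users.}
A TFM is \emph{user incentive compatible} (UIC) if, when the miner follows the inclusion rule, truthful bidding maximizes the expected utility of every user in the mempool, whatever the others bid. The expectation also covers the coins of the inclusion rule. Welfare is now compared with the best $k$ bids of the mempool.

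Suppose the mempool holds at most $m\ge k+3$ transactions, and pad it to $m$ with zero bids of the miner. \emph{Sampled} \gt\ includes the top $k+2$ bids and one uniformly random other bid. On chain, the lowest-ranked bid of the block is replaced by $m-k-2$ copies of itself, and \gt\ for $m$ bids is run on the result. The owner of that bid collects the rebates of all the copies.

\begin{theorem}\label{thm:uic}
For $\rho\in(0,k/(m-1)]$, Sampled \gt\ is UIC, ex post \IRu\ and ex post \IRM. It satisfies Theorem~\ref{thm:gap}(ii) and (iii), with $m$ in place of $n$.

Conversely, let $\eps<1-k/m$. Suppose a TFRM of any block size, together with any randomized inclusion rule, is UIC, \IRu, \IRM\ and $\eps$-AE on mempools of size $m$. Then its RRI is at most $k\min\{\eps,1/m\}/(1-\eps)$.
\end{theorem}

The refund guarantee holds even if the miner does not sample honestly. Truthfulness holds in expectation over the sample, and not conditionally on it.

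\paragraph{Transactions with Varying Sizes.}
Let transaction $i$ have a public size $s_i\in(0,1]$ and a bid $b_i$ per unit of size. A block includes total size at most $n$ and may confirm total size at most $k$. Transactions are indivisible. If the whole block fits, it is confirmed for free. Otherwise, let $C$ be the longest prefix of the ranking that fits, and let $e$ be the next transaction. The \emph{clearing price} $\pi=b_e$ takes the role of $b_{(k+1)}$.

\begin{theorem}\label{thm:size}
Let $n>k\ge2$ and $\rho=(k-1)/(n-1)$. There is a mechanism that is RUIC, ex post \IRu\ and ex post \IRM, never exceeds the capacity, and never charges a confirmed transaction $i$ more than $(1-\rho)s_i\pi$. Its expected welfare is at least $(1-\frac1k)\frac n{n+2}$ times the optimum.
\end{theorem}

\section{Conclusion}

We determined how much of the VCG price a TFRM for equal-size transactions can guarantee to return, for every welfare loss and deficit allowance. The fraction $k/n$ of \rt\ cannot be beaten under exact AE, and under exact AE any positive RRI forces a deficit. \gt\ removes the deficit and reaches $k/(n-1)$, at the smallest possible worst-case cost in welfare.

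\paragraph{Future Work.}
As in~\cite{DPG}, the refund survives manipulation by the miner, but manipulation may still be profitable. We do not claim incentive compatibility for the miner, or resistance to collusion or to users with several identities. The exact trade-off for varying sizes also remains open.

\appendix

\section{Proofs for Results from Section~\ref{sec:opt}}\label{app:opt}

To \emph{symmetrize} a TFRM is to run it after relabeling the users by a uniformly random permutation. The result is anonymous. It inherits RUIC, \IRu, $\eps$-AE, $\delta$-\IRM\ and~\eqref{eq:rri}, because these are linear inequalities in $(x,p)$ whose collection is invariant under relabeling.

\subsection{Proof of Claim~\ref{cl:floor}}

At $\bb=(1,\dots,1)$, $\delta$-\IRM\ and~\eqref{eq:rri} give $0\le\sum_ip_i\le(1-\rho)\sum_ix_i$. Also $\sum_ix_i\ge wk>0$. Hence $\rho\le1$.

Now fix $i$ and $\bb$. If $b_i\le(1-\rho)\tau_i$, the inequality follows from \IRu. Otherwise, let $i$ report $z>\tau_i$. The price is then $\tau_i$, so RUIC and~\eqref{eq:rri} give
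\[
u_i(\bb)\ge x_i(z,\bb_{-i})\,\big(b_i-(1-\rho)\tau_i\big).
\]
By $\eps$-AE, $z\,x_i(z,\bb_{-i})+\sum_{j\ne i}b_j\ge wz$. So $\liminf_{z\to\infty}x_i(z,\bb_{-i})\ge w$, and the claim follows.\qed

\subsection{Proof of Claim~\ref{cl:two}}

At $\bb=(1,\dots,1)$, Claim~\ref{cl:floor} gives $nw\rho\le\sum_iu_i=\sum_ix_i-\sum_ip_i\le k$. This is the first bound.

For $A\subseteq[n]$, let $\E_A$ denote expectation when the users in $A$ bid independently and uniformly on $[0,1]$ and all others bid $0$. Let $|A|=k$. The price is then $0$, so every $p_i\le0$. Also $u_i=-p_i$ for $i\notin A$. Therefore
\[
\sum_{i\notin A}u_i(0,\bb_{-i})\le-\sum_{i=1}^np_i\le\delta k\min_{j\in A}b_j .
\]
This minimum has expectation $1/(k+1)$, and it equals $\tau_i$ for every $i\notin A$. For such $i$, Claim~\ref{cl:floor} gives
\[
\E_A\,u_i(1,\bb_{-i})\ge w\Big(1-\frac{1-\rho}{k+1}\Big)=\frac{w(k+\rho)}{k+1}.
\]
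By~\eqref{eq:env}, $\E_{A\cup\{i\}}\,x_i=\E_A[u_i(1,\bb_{-i})-u_i(0,\bb_{-i})]$. Hence
\[
\sum_{i\notin A}\E_{A\cup\{i\}}\,x_i\ \ge\ \frac{(n-k)\,w(k+\rho)-\delta k}{k+1}.
\]
Sum this over the $\binom nk$ sets $A$. The left side becomes
\[
\sum_{|T|=k+1}\E_T\sum_{i\in T}x_i\ \le\ k\binom n{k+1}=\binom nk\frac{k(n-k)}{k+1}.
\]
So $w(k+\rho)\le k+\delta k/(n-k)$, which is the second bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound follows from Claims~\ref{cl:floor} and~\ref{cl:two}. For the lower bound, run \textsf{VCG}, \rt, \textsf{GL} and \textsf{Lottery} with fixed probabilities $\lambda_V,\lambda_R,\lambda_G,\lambda_L$. The mixture is RUIC.

Each of the top $k$ users is confirmed with probability $w=1-\lambda_G/n-\lambda_L(1-k/n)$, and no user is confirmed with higher probability. So the mixture is $(1-w)$-AE. In each component other than \textsf{VCG}, every user has expected rebate at least $\frac knb_{(k+1)}$. So the RRI is at least $(1-\lambda_V)k/(nw)$. Only \rt\ runs a deficit, so $\delta$-\IRM\ holds if $\lambda_R\le\delta n/(n-k)$. We choose the weights as follows.
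\begin{itemize}
\item If $\eps\le1/n$, take $\lambda_G=n\eps$, $\lambda_R=\min\{1-n\eps,\ \delta n/(n-k)\}$ and $\lambda_L=0$. Then $w=1-\eps$ and $(1-\lambda_V)/n=\min\{1/n,\ \eps+\delta/(n-k)\}$.
\item If $1/n<\eps<1-k/n$, mix only \textsf{GL} and \textsf{Lottery}, so that $w=1-\eps$.
\item If $\eps\ge1-k/n$, use \textsf{Lottery}, whose RRI is $1$.
\end{itemize}
In each case the RRI is at least $\rho^*(\eps,\delta)$.

It remains to make $\delta$-\IRM\ hold ex post. When \rt\ is drawn, pay each user only $\frac knb_{(k+1)}$, which exactly uses up the fees. In addition, whichever component is drawn, pay user $i$ the amount $\lambda_R\frac kn(\tau_i-b_{(k+1)})\ge0$. Expected rebates are unchanged, and \IRu\ still holds ex post. The realized deficit is at most $\lambda_R\frac{k(n-k)}n(b_{(k)}-b_{(k+1)})\le\delta k(b_{(k)}-b_{(k+1)})$.\qed

\subsection{Proof of Theorem~\ref{thm:ae}}

AE forces $x_i=0$ if $b_i<\tau_i$ and $x_i=1$ if $b_i>\tau_i$. So $x_i(b_i-b_{(k+1)})=\max\{b_i-\tau_i,0\}$, and~\eqref{eq:env} gives $r_i(\bb)=u_i(0,\bb_{-i})$. Thus $r_i$ does not depend on $b_i$. Moreover, $\delta$-\IRM\ gives
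\begin{equation}\label{eq:bud}
\sum_ir_i\le kb_{(k+1)}+\delta k\,(b_{(k)}-b_{(k+1)}).
\end{equation}

\emph{Part (i).} We may assume $f>0$. Symmetrization preserves the hypothesis, so let $r_i=g(\bb_{-i})$ with $g\ge0$ symmetric.

Let $\mathbf y$ consist of $k-1$ twos, a single one, and $n-k-1$ zeros. At the profile $(2,\mathbf y)$, each of the top $k$ users faces $\mathbf y$ and the price is $1$. So $g(\mathbf y)\ge f$. At the profile $(0,\mathbf y)$, each of the $n-k$ zero bidders faces $\mathbf y$. So~\eqref{eq:bud} gives $(n-k)f\le\delta k$.

Next fix $\eta>0$ and put $B=k(1+\eta+\delta\eta)$. Color each $(n-1)$-element subset $Y$ of $[1,1+\eta]$ by $\lfloor g(Y)/\eta\rfloor$. By~\eqref{eq:bud}, $g(Y)\le B$, so there are finitely many colors. By Ramsey's theorem, there are $n$ distinct bids in $[1,1+\eta]$ all of whose $(n-1)$-element subsets have the same color. At this profile, all rebates are within $\eta$ of each other, and one of them is at least $f$. Hence $n(f-\eta)\le B$. Letting $\eta\to0$ gives $f\le k/n$.

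\emph{Part (ii).} Applying~\eqref{eq:rri} at a bid above $\tau_i$ gives $r_i\ge\frac kn\tau_i$. Since neither side depends on $b_i$, this holds at every profile. Fix $i$ and $\bb_{-i}$, and set $b_i=\tau_i$. Then $b_{(k)}=b_{(k+1)}=\tau_j$ for every $j$, so~\eqref{eq:bud} forces all $n$ of these inequalities to be tight. Thus $r_i=\frac kn\tau_i$ at this bid of $i$, and hence at every bid of $i$.\qed

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $x^0,p^0,u^0$ describe the stated mixture, and put $w=1-\eps$ and $q=k\eps$. The mixture confirms each rank up to $k$ with probability $w$, rank $k+1$ with probability $q$, and no other rank. Here $kw+q=k$. It meets $\delta$-\IRM\ with equality. For $\rho=\rho^*(\eps,\delta)=k/(nw)$, it also meets Claim~\ref{cl:floor} with equality whenever $b_i\ge\tau_i$.

For the given TFRM, put $d_i=x_i-x_i^0$ and $D_i=u_i-u_i^0$. Then
\begin{equation}\label{eq:D}
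D_i\ge0\ \text{ if }b_i\ge\tau_i,\qquad\sum_id_i\le0,\qquad\sum_ip_i\ge\sum_ip_i^0 .
\end{equation}
By~\eqref{eq:env}, $D_i(\cdot,\bb_{-i})$ is an indefinite integral of $d_i(\cdot,\bb_{-i})$.

\paragraph{Anonymous mechanisms.}
A \emph{$j$-profile} is one in which users $1,\dots,j$ have positive bids and the others bid zero. ``Almost every'' (a.e.) refers to Lebesgue measure on $(0,\infty)^j$. For $k\le j<n$, let $H_j$ be the statement that, at a.e.\ $j$-profile, every zero bidder has $D_i\le0$.

At a $k$-profile the price is zero, so the positive bidders have $p_i\le0=p_i^0$. A zero bidder has $D_i=p_i^0-p_i$. So~\eqref{eq:D} and anonymity give $H_k$.

Now let $k+1\le j\le n$ and assume $H_{j-1}$. We show by induction on $\ell=1,\dots,k+1$ that, at a.e.\ $j$-profile, the user of rank $\ell$ has $D_i=d_i=0$. Assume this for all smaller ranks.

\emph{Step 1: $D_i\ge0$ at rank $\ell$, a.e.} For $\ell\le k$ this is~\eqref{eq:D}. For $\ell=k+1$, the top $k$ users take capacity $kw$ a.e., so $d_i\le0$ at rank $k+1$ a.e. By Fubini's theorem, for a.e.\ $\bb_{-i}$ the function $D_i(\cdot,\bb_{-i})$ is non-increasing on $[\sigma_i,\tau_i]$. It is non-negative at $\tau_i$, and hence on the whole interval.

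\emph{Step 2: $D_i=d_i=0$ at rank $\ell$, a.e.} Fix the bids $\mathbf y$ of users $1,\dots,\ell-1$ and a number $c>0$ below all of them. Let users $\ell,\dots,j$ bid independently and uniformly on $(0,c)$. For a.e.\ $(\mathbf y,c)$, the following hold almost surely:
\begin{itemize}
\item $d_i=0$ for $i<\ell$, by the induction on ranks;
\item $D_\ell(0,\bb_{-\ell})\le0$, by $H_{j-1}$ and anonymity;
\item $D_\ell(c,\bb_{-\ell})\ge0$, by Step 1, since the bid $c$ has rank $\ell$.
\end{itemize}
The zero bidders have rank at least $k+2$, so they have $d_i\ge0$. Thus $\sum_{i=\ell}^jd_i\le0$, and anonymity gives $\E\,d_\ell\le0$. Therefore
\[
0\ge c\,\E\,d_\ell=\E\,D_\ell(c,\bb_{-\ell})-\E\,D_\ell(0,\bb_{-\ell})\ge\E\,D_\ell(c,\bb_{-\ell}).
\]
So $D_\ell(c,\bb_{-\ell})=0$ almost surely, which means that $D_i=0$ at rank $\ell$ for a.e.\ $j$-profile. By Fubini's theorem and continuity, for a.e.\ $\bb_{-i}$ the function $D_i(\cdot,\bb_{-i})$ vanishes on the whole interval of bids of rank $\ell$. Hence $d_i=0$ a.e.\ on that interval. This completes the induction on $\ell$.

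The top $k+1$ users now take the entire capacity, so $d_i=0$ for all $i$ at a.e.\ $j$-profile. For $i\le j$ and a.e.\ $\bb_{-i}$, the function $D_i(\cdot,\bb_{-i})$ is therefore constant. It vanishes at high bids, so it is zero. Thus the positive bidders have $p_i=p_i^0$ a.e. If $j<n$, then~\eqref{eq:D} and anonymity give $H_j$. If $j=n$, we have the theorem.

\paragraph{General mechanisms.}
Apply the anonymous case to the symmetrization. At ranks up to $k$, the quantity $D_i$ is non-negative, and its average over relabelings is zero a.e. So $D_i=0$ a.e.\ at these ranks, and $x_i=w$ a.e.\ as in Step 2. At rank $k+1$ we then have $x_i\le q$ with average $q$, so $x_i=q$ a.e. No capacity remains for the other ranks. Hence $x=x^0$ a.e., and~\eqref{eq:env} gives $u=u^0$ and $p=p^0$ a.e.\qed

\section{Proofs for Results from Section~\ref{sec:gap}}\label{app:gap}

\subsection{Proof of Theorem~\ref{thm:gap}}

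When there is a gap, each of the top $k$ users is confirmed with probability $1-q/k=w$, and $\E K=kw$. This gives (iii), since $1-w=\rho/(k+\rho)$. Only confirmed users of rank at most $k$ pay a positive amount, and it is $(1-\rho)b_{(k+1)}\le b_i$. This gives (ii) and ex post \IRu.

\paragraph{RUIC.}
Fix a user with bid $z$, and write $\tau,\sigma$ for $\tau_i,\sigma_i$. Its menu is the following.
\begin{itemize}
\item If $\tau<\Lambda\sigma$, the pairs are $(0,-\rho\tau)$ and $(1,(1-\rho)\tau)$. They are best for $z\le\tau$ and $z\ge\tau$, respectively.
\item If $\tau\ge\Lambda\sigma$, the pairs are $(0,-q\Lambda\sigma)$, $(q,0)$ and $(w,(w-q)\tau)$. Their utilities are $q\Lambda\sigma$, $qz$ and $qz+(w-q)(z-\tau)$. They are best on $[0,\Lambda\sigma]$, $[\Lambda\sigma,\tau]$ and $[\tau,\infty)$, respectively.
\end{itemize}
In both menus the first pair is $(0,-h(\tau,\sigma))$. We check that every user is assigned a best pair.

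\emph{Rank at most $k$.} Here $(\tau,\sigma)=(b_{(k+1)},b_{(k+2)})$ and $z\ge\tau$. The second menu applies exactly when there is a gap. Since $w(1-\rho)=w-q$, the user gets the last pair of its menu in both cases.

\emph{Rank $k+1$.} Here $(\tau,\sigma)=(b_{(k)},b_{(k+2)})$ and $z\le\tau$. If there is a gap, then $\Lambda\sigma\le z\le\tau$. So the second menu applies, and the assigned pair $(q,0)$ is best. Otherwise $z<\Lambda\sigma$, and the assigned first pair is best in either menu.

\emph{Rank at least $k+2$.} Here $(\tau,\sigma)=(b_{(k)},b_{(k+1)})$ and $z\le\sigma\le\min\{\tau,\Lambda\sigma\}$. The user is never confirmed and receives $h(\tau,\sigma)$ in expectation. This is the first pair, which is best in either menu.

\paragraph{Ex post \IRM.}
We always have $h(\tau,\sigma)\le\rho\Lambda\sigma$ and $\sigma_j\le b_{(k+1)}$.

If there is no gap, then $\Lambda>1$, so $(n-k)\rho\Lambda=k(1-\rho)$. The revenue is at least $\big(k(1-\rho)-(n-k)\rho\Lambda\big)b_{(k+1)}=0$.

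If there is a gap, the revenue is
\[
K\Big[(1-\rho)\,b_{(k+1)}-\frac{n-k-1}{kw}\,h(b_{(k)},b_{(k+1)})\Big].
\]
If $\Lambda=1$, then $h(b_{(k)},b_{(k+1)})=\rho w\,b_{(k+1)}$, and the bracket equals $\big(1-\rho(n-1)/k\big)b_{(k+1)}\ge0$. If $\Lambda>1$, then $h(b_{(k)},b_{(k+1)})\le\frac{k(1-\rho)}{n-k}b_{(k+1)}$, and the bracket is at least
\[
(1-\rho)\,b_{(k+1)}\Big(1-\frac{n-k-1}{(n-k)w}\Big).
\]
This is non-negative because $w\ge1-\frac1n\ge1-\frac1{n-k}$.\qed

\subsection{Proof of Theorem~\ref{thm:gapopt}}

\emph{Part (i).} Claim~\ref{cl:two} with $\delta=0$ gives $(1-\eps)\rho\le k\eps$.

\emph{Part (ii).} Suppose $\Lambda'>\Lambda$, and choose $a\in(\Lambda,\Lambda')$. Let $\bb$ have $k$ bids equal to $a$ and $n-k$ bids equal to $1$. Let a user $j$ with bid $1$ report any $z\ge1$. The bids of ranks $k+1$ and $k+2$ are then $\min\{z,a\}$ and $1$, so the mechanism is efficient. Thus $x_j=0$ for $1\le z<a$, and $x_j=1$ for $z>a$.

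For $z>a$, equation~\eqref{eq:env} gives $u_j(z,\bb_{-j})=u_j(\bb)+z-a$. By~\eqref{eq:rri}, this is at least $z-(1-\rho)a$. Hence $-p_j(\bb)=u_j(\bb)\ge\rho a$. Each of the top $k$ users pays at most $1-\rho$ at $\bb$. So the revenue at $\bb$ is at most $k(1-\rho)-(n-k)\rho a<0$, which contradicts \IRM.

\emph{Part (iii).} Suppose $\Lambda'>1$, and let user $i$ face $k$ ones and $n-k-1$ zeros. If $i$ bids $0$, no fees are collected, so \IRM\ gives $u_i(0,\bb_{-i})=0$. The mechanism is efficient when $i$ bids $z\in(1/\Lambda',\Lambda')$. By monotonicity, $x_i=0$ for all $z<1$ and $x_i=1$ for all $z>1$. By~\eqref{eq:env}, a bid $z>1$ pays the full price $1$. This contradicts~\eqref{eq:rri}.\qed

\section{Proofs for Results from Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:uic}}

In \gt\ for $m$ bids, the outcome at each rank depends only on the top $k+2$ bids and the coins. The $m-k-2$ lowest users are never confirmed, and all of them receive the same amount.

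Couple Sampled \gt\ with \gt\ run on the whole padded mempool, using the same on-chain coins. The top $k+2$ users have identical outcomes in the two mechanisms. Each remaining user receives $m-k-2$ times its rebate with probability $1/(m-k-2)$, and nothing otherwise. So for all bids, each user has the same $x_i$ and $p_i$ in both mechanisms. The realized sum of payments is also the same.

UIC, efficiency, ex post \IRu\ and ex post \IRM\ now follow from Theorem~\ref{thm:gap}. The padding bids never pay a positive amount, so they do not harm the miner. The on-chain rule runs \gt\ on some profile whatever the block is, and copying the lowest bid does not change the price. So the refund guarantee holds for every block.

For the converse, suppose the RRI is at least $\rho$, and put $\rho'=\min\{\rho,1\}$. The price in any block drawn from the mempool is at most the $(k+1)$-th highest bid $b_{(k+1)}$ of the mempool. So the combined mechanism is a TFRM on $m$ bids. Averaging~\eqref{eq:rri} over the inclusion rule gives $p_i\le(1-\rho')x_ib_{(k+1)}$. Its UIC is RUIC for $m$ bids, so it is an $(\eps,0)$-TFRM. Theorem~\ref{thm:main} gives $\rho'\le k\min\{\eps,1/m\}/(1-\eps)$. This is less than $1$, so $\rho=\rho'$.\qed

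\subsection{Proof of Theorem~\ref{thm:size}}

Whether the whole block fits does not depend on the bids, and that case is trivial. Assume it does not fit. Let $L$ be the set of transactions ranked after $e$, and write $s(\cdot)$ for total size. Put
\[
d=s(C)+s_e-k\in(0,1],\qquad w=\frac k{k+2\rho},\qquad q=\rho w .
\]
Then $s(C)\ge k-1+d$, $s(L)<n-k$ and $1-w=2q/k$.

\paragraph{Confirmation.}
Lay out the members of $C$ as consecutive arcs on a circle of circumference $s(C)$. With probability $q$, confirm $e$ and remove every member of $C$ that meets a uniformly placed arc of length $d$. This frees size at least $d$, so the capacity is respected. A member $i$ is removed with probability
\[
\beta_i=q\,\frac{s_i+d}{s(C)}\le q\,\frac{1+d}{k-1+d}\le\frac{2q}k=1-w,
\]
where we use $k\ge2$ and $d\le1$. Confirm each remaining member $i$ with probability $w/(1-\beta_i)$. Every member of $C$ is then confirmed with probability exactly $w$.

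The set $C$ contains the highest per-unit bids and has size more than $k-1$. So its value is at least $1-1/k$ times the optimum. Also $w\ge n/(n+2)$, because $\rho\le k/n$. This proves the welfare bound.

\paragraph{Payments.}
Let $K$ be the total size of the confirmed members of $C$, so that $\E K=w\,s(C)$. Each such member $i$ pays $(1-\rho)s_i\pi$. Each $j\in L$ receives $\rho s_j\pi K/s(C)$. All other net payments are zero. The refund guarantee and ex post \IRu\ are immediate. The revenue is
\[
\pi K\Big(1-\rho-\rho\,\frac{s(L)}{s(C)}\Big)\ge\pi K\Big(1-\rho-\rho\,\frac{n-k}{k-1}\Big)=0 .
\]

\paragraph{RUIC.}
Fix $i$, and scan the other transactions in ranked order. Let $t_1$ be the bid at which their total size first exceeds $k-s_i$. Let $t_2\le t_1$ be the bid at which it first exceeds $k$, or $0$ if it never does. Neither number depends on $b_i$.

Per unit of size, consider the menu $(0,-qt_2)$, $(q,0)$, $(w,(w-q)t_1)$. These pairs are best on $[0,t_2]$, $[t_2,t_1]$ and $[t_1,\infty)$, respectively. If $i\in L$, then $b_i\le\pi=t_2$, and $i$ gets the first pair. If $i=e$, then $t_2\le b_i\le t_1$, and $i$ gets the second. If $i\in C$, then $b_i\ge\pi=t_1$, and $i$ gets the third. Each user is assigned a best pair, so the mechanism is RUIC.\qed

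\end{document}
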